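# Minimum-Energy Controls from Finite-Precision Data: Sharp Limits for Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baggio, Katewa and Pasqualetti showed that $mT$ experiments with exactly measured final states determine the minimum-energy controls of a linear system with $m$ inputs and horizon $T$. We determine what becomes of this count when each state entry is recorded with $b$ bits, while inputs and arithmetic remain exact. We treat the Gaussian random systems of their numerical study, with $n\to\infty$ states, fixed $m$, zero initial state, a random target, and $n/m+1\le T=O(n)$. If $2\le b=o(n)$ and the experiments run in a fixed number $r$ of batches, then $\exp(n/(2mr)+o(n))$ experiments are necessary and sufficient to approach the target with nearly minimum energy. The lower bound holds for every algorithm and for inputs of any amplitude. If instead each experiment may depend on the previous ones, and $b\ge 6\log_2 n$, then $(1+o(1))n$ experiments are necessary and sufficient.

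## I. Introduction

Let a plant with $n$ states and $m$ inputs evolve as

$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=0. \tag{1}$$

Stack $u_{T-1},\dots,u_0$ into $u\in\mathbb R^{mT}$. The final state is then $x_T=Cu$, where $C=[B\ \ AB\ \cdots\ A^{T-1}B]$. The input of least energy that reaches a target $x_{\rm f}\in\operatorname{Im}C$ is $u^*=C^\dagger x_{\rm f}$.

Baggio, Katewa and Pasqualetti [1] recover this input without a model. Collect the experimental inputs in the columns of $U$ and the final states in $X=CU$. If $U$ has full row rank, then

$$u^*=(XU^\dagger)^\dagger x_{\rm f}. \tag{2}$$

They conclude that between $n$ and $mT$ experiments are required. They also test their formulas on Gaussian random systems, find them more reliable than inversion of the Gramian, and observe that further experiments can improve the accuracy. This leaves two questions. How much precision does the best data-driven method need, and how far can more experiments make up for less precision?

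**Paper contributions.** We answer both questions to leading order for these random systems. We take $m$ fixed, $n\to\infty$, a Gaussian target, and $n/m+1\le T=O(n)$. Only the sensors have finite precision.

First, consider $r$ batches of $N\ge mT$ experiments, recorded with $b\ge2$ bits per entry. When $2^bN$ is superpolynomial in $n$, learning the control changes from impossible to possible at

$$r\,(b+\log_2N)=(1+o(1))\,\frac{n}{2m\ln 2}. \tag{3}$$

Below this threshold every method has a nonvanishing relative error or uses exponentially too much energy. Above it, formula (2) succeeds on suitably designed data. In particular, for experiments planned in advance, no formula improves on the word length of (2) to leading order, and doubling the data is worth one bit.

Second, sequential experiments remove the barrier. With $b\ge6\log_2n$, it suffices to run $n+o(n)$ of them. This count is optimal to leading order, even with exact sensors.

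**Related work.** The results of [1] were extended to networks and noisy data in [2], to experiments of different lengths in [3], and to stochastic systems in [4]. Exponential growth of the control energy is studied in [5], [6], and through potential theory in [7]. Sun and Motter [8] relate the numerical failure of minimum-energy control to the conditioning of the Gramian. Ill-conditioning alone does not exclude a better algorithm, or a more robust input of almost the same energy. Our lower bound excludes both.

Exponential sample bounds for identification and stabilization appear in [9], [10]. They concern worst-case systems with process noise and bounded input energy, whereas our systems are typical and noiseless and our inputs are unrestricted. Online design is known to shorten experiments with exact data [11], and quantized data have been studied for feedback design [12], [13]. We know of no earlier counterpart of (3) or of Theorem 3.5(i).

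Several of our tools are classical. We use Blaschke–Potapov products [14], the counting of quantization cells [15], iterative refinement [16], the band form of Krylov orthogonalization [17], and rotation invariance as in query lower bounds [18]. The batched design follows the idea of repeated preconditioning in [19], [20].

## II. Limits to learning minimum-energy control inputs

In the *Gaussian model*, the entries of $\sqrt n\,A$, $B$ and $x_{\rm f}$ are independent standard normal variables. The number $m$ is fixed, $n\to\infty$, and $n/m+1\le T=O(n)$. The case $m=2$, $T=n$ is that of [1, Fig. 3(c)–(d)], except that we take $x_0=0$. We write *w.h.p.* for "with probability tending to one", and set

$$a=\frac1{2m}.$$

A *$b$-bit sensor* is a nondecreasing map $\mathbb R\to\mathbb R$ with at most $2^b$ values. Fixed-point and floating-point rounding are examples.

An *$(r,N,b)$-method* runs $r$ batches of at most $N$ experiments and then returns an input $\hat u$. Before each batch it chooses the inputs, and a $b$-bit sensor for each entry of each final state. These choices, and $\hat u$, are arbitrary measurable functions of $x_{\rm f}$, the earlier readings, and an independent random seed. The parameters $r,N,b$ may depend on $n$.

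Our algorithms return an *accurate* input, meaning that

$$\|C\hat u-x_{\rm f}\|\le \tfrac1n\|x_{\rm f}\|,\qquad \|\hat u\|\le(1+\tfrac1n)\|u^*\|.$$

Our lower bounds rule out even a *$\zeta$-admissible* input, for a constant $\zeta>0$, meaning that

$$\|C\hat u-x_{\rm f}\|\le \zeta\|x_{\rm f}\|,\qquad \|\hat u\|\le e^{\zeta n}\|u^*\|.$$

We identify an input with the polynomial $u(z)=\sum_t u_{T-1-t}z^t$. The norm of a polynomial is the Euclidean norm of its coefficients. Multiplication by $z$ shifts the coordinates of $u$ by $m$ places, and $C(zu)=ACu$ when $\deg u<T-1$.

Let $\lambda_i$ be the eigenvalues of $A$ and $w_i$ unit left eigenvectors. Let $W$ be the matrix with rows $w_i$, and put $\beta_i=w_iB$. Let $\mu$ be the uniform probability measure on the unit disc. For some constant $c_0$, the following facts hold w.h.p.

- **(F1)** $\|A\|\le3$, $\|x_{\rm f}\|\le2\sqrt n$, and the singular values of $B$ lie in $[1,2\sqrt n]$. The spectral radius of $A$ is at most $1+o(1)$ [21].
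- **(F2)** $|\lambda_i-\lambda_j|\ge n^{-c_0}$ for $i\ne j$, and $\|W^{-1}\|\le n^{c_0}$ [22, Theorems 1.6 and 1.7].
- **(F3)** For every disc $D$, the fraction of eigenvalues in $D$ is within $n^{-1/4}$ of $\mu(D)$ [23, Theorem 6]. In particular, the eigenvalue distribution converges weakly to $\mu$.
- **(F4)** $\|\beta_i\|\ge n^{-2}$ for all $i$.

Fact (F4) follows from a union bound, since given $A$ each inequality fails with probability $O(n^{-2})$. Diagonalizing $A$ and using (F1) and (F2) gives

$$\|C\|\le e^{o(n)}\quad\text{w.h.p.} \tag{4}$$

### A. Energy of the optimal input

Let $K$ be the square matrix formed by the first $n$ columns of $C$. Define recursively

$$G=\big[\,B/\sqrt n\ \ \ Aq_1\ \cdots\ Aq_{n-m}\,\big],$$

where $q_1,\dots,q_j$ are the Gram–Schmidt vectors of the first $j$ columns of $G$. By induction, they also span the first $j$ columns of $K$.

**Theorem 2.1 (Upper bound on the control energy).** *In the Gaussian model, $G$ has independent $\mathcal N(0,1/n)$ entries, and w.h.p.*

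$$\|C^\dagger\|\le\|K^{-1}\|\le e^{an+o(n)}.$$

*Proof.* The orthonormal vectors $q_1,\dots,q_j$ are determined by $B,Aq_1,\dots,Aq_{j-1}$. Given these data, $Aq_j$ has law $\mathcal N(0,I/n)$ by rotation invariance. This proves the first claim, and shows that $K$ is almost surely invertible.

In the factorization $G=QR$, the entries of $R$ are therefore independent, with $R_{ij}\sim\mathcal N(0,1/n)$ for $i<j$ and $nR_{jj}^2\sim\chi^2_{n-j+1}$. Regard $p_j=K^{-1}q_j$ as an input supported on the first $j$ coordinates. By (F1), $\|p_j\|\le1$ for $j\le m$. For $j>m$, column $j$ of $G=QR$ gives

$$R_{jj}\,p_j=z\,p_{j-m}-\sum_{i<j}R_{ij}\,p_i .$$

Condition on the diagonal and the first $m$ columns of $R$, and let $E_j$ be the conditional mean of $\|p_j\|^2$. The vectors $p_i$, $i<j$, do not depend on column $j$ of $R$. Hence

$$E_j=R_{jj}^{-2}\Big(E_{j-m}+\frac1n\sum_{i<j}E_i\Big).$$

With $k=n-j+1$, put $g_j=n/(k(1-n^{-1/5}))$ if $k\ge\sqrt n$, and $g_j=n^3$ for all larger $j$. The bounds

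$$\Pr\big(\chi_k^2\le(1-t)k\big)\le e^{-kt^2/4},\qquad \Pr\big(\chi^2_k\le n^{-2}\big)\le 1/n$$

show that w.h.p. $R_{jj}^{-2}\le g_j$ for all $j\le n$.

The sequence $g_j\ge1$ is nondecreasing. Thus $\Gamma_j=\prod_{i\le j+m}g_i^{1/m}$ satisfies $\Gamma_j\ge g_j\Gamma_{j-m}$, and Stirling's formula gives $\Gamma_n=e^{n/m+o(n)}$. The ratios $f_j=E_j/\Gamma_j$ obey

$$f_j\le f_{j-m}+\frac{g_j}{n}\sum_{i<j}f_i .$$

While $k\ge\sqrt n$ we have $g_j/n\le2n^{-1/2}$, and induction gives $f_j\le(1+2n^{-1/4})^j$. At most $\sqrt n$ steps remain, and each multiplies the running maximum of $f_j$ by at most $1+n^3$. So $\sum_jE_j\le e^{n/m+o(n)}$. Markov's inequality applied to $\|K^{-1}\|_F^2=\sum_j\|p_j\|^2$ completes the proof. ∎

### B. Sensitivity of all admissible inputs

If $A$ is replaced by $sA$, the derivative of the final state at $s=1$ is $C(zu')$. We show that no admissible input makes this derivative small. Informally, doing so would impose a second interpolation condition at each eigenvalue near the unit circle, and these conditions cost exponentially more energy.

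**Theorem 2.2 (Sensitivity to a scalar gain).** *In the Gaussian model, for each $\eta>0$ there is $\zeta=\zeta(\eta,m)\in(0,1)$ such that, w.h.p., every $\zeta$-admissible input $u$ satisfies*

$$\|C(zu')\|\ge e^{(a-\eta)n}.$$

*Proof.* Assume (F1)–(F4), and fix a small $\delta>0$ with $5\delta<\min\{\eta,a\}$. Define

$$\mathcal I=\{i:|\lambda_i|<1-\delta\},\qquad \mathcal J=\{j\in\mathcal I:|\lambda_j|\ge1-2\delta\}.$$

Put $\nu_i=2$ on $\mathcal J$ and $\nu_i=1$ on $\mathcal I\setminus\mathcal J$. Let $\phi_i(z)=(z-\lambda_i)/(1-\bar\lambda_iz)$.

*Step 1: an inner matrix.* Let $\mathcal H$ be the space of $\mathbb C^m$-valued functions analytic near the closed unit disc. Consider the linearly independent conditions

$$\beta_iv(\lambda_i)=0\quad(i\in\mathcal I),\qquad \beta_jv'(\lambda_j)=0\quad(j\in\mathcal J). \tag{5}$$

We impose them one at a time, the value conditions first. Suppose that the conditions imposed so far have solution set $\Theta\mathcal H$, starting from $\Theta=I$.

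On $\Theta v$, the next condition reads $\xi v(\lambda_i)=0$ for a row vector $\xi$. For a value condition, $\xi=\beta_i\Theta(\lambda_i)$. For a derivative condition, $\xi=\beta_i\Theta'(\lambda_i)$, because $\beta_i\Theta(\lambda_i)=0$ already holds. Independence gives $\xi\neq0$. With $\Pi=\xi^*\xi/\|\xi\|^2$, the new solution set is $\Theta(I-\Pi+\phi_i\Pi)\mathcal H$.

We obtain a rational matrix $\Theta$, unitary on the unit circle, such that (5) has solution set $\Theta\mathcal H$. In the disc,

$$\det\Theta=\prod_{i\in\mathcal I}\phi_i^{\nu_i},\qquad \|\Theta^{-1}\|\le|\det\Theta|^{-1}. \tag{6}$$

*Step 2: test functionals.* Write $\langle\cdot\rangle$ for the mean over the circle $|z|=\delta$. Jensen's formula gives $\langle\ln|\phi_i|\rangle=\ln\max\{\delta,|\lambda_i|\}$. Let

$$\psi(t)=\int_{1-t}^12s\ln(1/s)\,ds=t^2+O(t^3).$$

By (F3),

$$-\frac1n\langle\ln|\det\Theta|\rangle\longrightarrow\frac{1-\delta^2}{2}+\psi(2\delta)-2\psi(\delta)=\frac12+\frac32\delta^2+O(\delta^3).$$

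The limit exceeds $\frac12+\delta^2$ when $\delta$ is small. By Hadamard's inequality, some row $\theta$ of $\Theta^{-1}$ then satisfies $\langle\ln\|\theta\|\rangle\ge an(1+2\delta^2)$ for large $n$.

Let $k=\lfloor a\delta^2n/(2\ln(2/\delta))\rfloor$. For a nonzero complex polynomial $p$ of degree less than $k$, put $F=p\,\theta$. Jensen's and Vieta's formulas bound the coefficients of $p$ by $|p_l|\delta^l\le\binom{k-1}{l}e^{\langle\ln|p|\rangle}$. So $\|p\|\le(2/\delta)^ke^{\langle\ln|p|\rangle}$, and

$$\langle\ln\|F\|\rangle\ge\ln\|p\|+an\big(1+\tfrac32\delta^2\big). \tag{7}$$

The functional $L(v)=\frac1{2\pi \mathrm i}\oint_{|z|=1}Fv\,dz$ satisfies $|L(u)|\le\|p\|\|u\|$ for every input $u$. It vanishes on $\Theta\mathcal H$, so it is a combination of the conditions (5):

$$L(v)=\sum_{i\in\mathcal I}c_i\beta_iv(\lambda_i)+\sum_{j\in\mathcal J}d_j\beta_jv'(\lambda_j). \tag{8}$$

The scalars $c_i,d_j$ depend linearly on $p$. Equivalently,

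$$F(z)=\sum_{i\in\mathcal I}\frac{c_i\beta_i}{z-\lambda_i}+\sum_{j\in\mathcal J}\frac{d_j\beta_j}{(z-\lambda_j)^2}+F_+(z), \tag{9}$$

where $F_+$ is the projection of $F$ onto the nonnegative Fourier modes. In particular, $\|F_+(z)\|\le2\|p\|$ on $|z|=\delta$.

*Step 3: the $d_j$ are small.* Multiply (9) by $(z-\lambda_j)^2$, let $z\to\lambda_j$, and use (6). This gives

$$|d_j|\,\|\beta_j\|\le\sqrt k\,\|p\|\exp\Big(2\sum_{i\ne j}g(\lambda_i,\lambda_j)\Big).$$

Here $g(\lambda,z)=\ln|(1-\bar\lambda z)/(z-\lambda)|\ge0$ for $|\lambda|<1$, and $g=0$ otherwise. Integration over circles gives $\int g(\lambda,z)\,d\mu(\lambda)=(1-|z|^2)/2$, which is at most $2\delta$ at $z=\lambda_j$.

To pass from the integral to the sum, fix $t\in(0,1)$ and note that

$$g\le\min\{g,\ln(2/t)\}+\ln^+\frac{t}{|z-\lambda|}.$$

The first term is bounded and uniformly continuous for $\lambda\in\mathbb C$ and $|z|\le1-\delta$. Its average over the eigenvalues is thus at most $2\delta+o(1)$, uniformly in $j\in\mathcal J$. For the second term, (F2) and (F3) give

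$$\frac1n\sum_{i\ne j}\ln^+\frac t{|\lambda_i-\lambda_j|}\le\int_{n^{-c_0}}^t\big(s^2+n^{-1/4}\big)\frac{ds}s\le t^2+o(1).$$

Since $t$ is arbitrary, (F4) yields

$$|d_j|\le e^{4\delta n+o(n)}\|p\|. \tag{10}$$

*Step 4: some $c_i$ is large.* Let $M$ be the largest of $\|p\|$, the $|c_i|$ and the $|d_j|$. The double poles in (9) are at distance at least $1/2$ from the circle $|z|=\delta$. On that circle, therefore,

$$\|F(z)\|\le n^{O(1)}M\max_{i\in\mathcal I}|z-\lambda_i|^{-1}.$$

By concavity of the logarithm,

$$\Big\langle\ln\max_i|z-\lambda_i|^{-1}\Big\rangle\le2\ln\sum_i\big\langle|z-\lambda_i|^{-1/2}\big\rangle=O(\ln n).$$

Comparison with (7) gives $M\ge n^{-O(1)}e^{an(1+3\delta^2/2)}\|p\|$. By (10) and $4\delta<a$, the maximum $M$ is one of the $|c_i|$. By (F2), the row vector $y=\sum_ic_iw_i$ then satisfies, for large $n$,

$$\|y\|\ge e^{an(1+\delta^2)}\|p\|. \tag{11}$$

So the linear map $p\mapsto y$ is injective. The vectors $y^*$ span a $k$-dimensional space that depends only on $(A,B)$. Let $\Pi_Y$ be its orthogonal projector.

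*Step 5: conclusion.* We have $w_iCu=\beta_iu(\lambda_i)$ and $w_jC(zu')=\lambda_j\beta_ju'(\lambda_j)$. Thus (8) and (10) give

$$|yCu|\le\|p\|\big(\|u\|+e^{5\delta n}\|C(zu')\|\big).$$

Take $\zeta\le a\delta^2/2$. By Theorem 2.1, w.h.p. every $\zeta$-admissible input has $\|u\|\le e^{an(1+\delta^2)}$. If such an input also had $\|C(zu')\|<e^{(a-\eta)n}$, then (11) would imply $\|\Pi_YCu\|\le2$.

Given $(A,B)$, the variable $\|\Pi_Yx_{\rm f}\|^2$ has mean $k$ and variance at most $2k$. It therefore exceeds $k/2$ w.h.p., and we would get $\|Cu-x_{\rm f}\|\ge\sqrt{k/2}-2$. Since $k$ is proportional to $n$, this contradicts admissibility when $\zeta$ is small enough. ∎

Apply Theorem 2.2 to $u^*$ and use $\|C(zu')\|\le T\|C\|\|u\|$. With (4) and Theorem 2.1, this identifies the minimum energy: $\|u^*\|^2=e^{n/m+o(n)}$ w.h.p.

### C. A lower bound for every data-driven method

**Theorem 2.3 (Necessary amount of data).** *In the Gaussian model, fix $\eta\in(0,1)$ and suppose that*

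$$r\ln\big(2nTN2^b\big)\le(1-\eta)\frac n{2m}. \tag{12}$$

*There is $\zeta=\zeta(\eta,m)>0$ such that, uniformly over all $(r,N,b)$-methods, the returned input is $\zeta$-admissible with probability $o(1)$.*

*Proof.* Write $A=sA_0$ with $s=\|A\|_F/\sqrt n$. Then $s$ is independent of $A_0$, and $ns$ has the $\chi$ distribution with $n^2$ degrees of freedom. So $s$ has density $O(n)$, and $s\le2$ w.h.p.

Put $S=e^{a(1-\eta/2)n}$, and take $\zeta$ from Theorem 2.2 with $a\eta/2$ in place of $\eta$. It suffices to show that the event

$$s\le2,\qquad\|C\hat u-x_{\rm f}\|\le2\sqrt n,\qquad\|C(z\hat u')\|\ge S \tag{13}$$

has probability $o(1)$. Condition on $A_0$, $B$, $x_{\rm f}$ and the seed, so that only $s$ is random.

The first batch measures at most $nN$ numbers, each a polynomial in $s$ of degree less than $T$. A sensor has fewer than $2^b$ jumps, and a nonconstant polynomial meets each of them fewer than $T$ times. Thus the $s$-axis splits into at most $2nTN2^b$ intervals, some possibly single points, on which all readings are constant.

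On each interval the second batch is fixed, and the argument repeats. After $r$ batches, (12) leaves at most $e^{a(1-\eta)n}$ intervals, and $\hat u$ is constant on each.

On one such interval the final state under $\hat u$ is a polynomial $x(s)$, with $sx'(s)=C(z\hat u')$. Under (13), some coordinate satisfies

$$|x_i(s)-x_{{\rm f},i}|\le2\sqrt n,\qquad |x_i'(s)|\ge S/(2\sqrt n).$$

The polynomial $x_i$ has at most $T$ intervals of monotonicity. On each of them, these inequalities hold on a set of measure at most $8n/S$. Summing over coordinates and intervals bounds the probability of (13) by

$$O(n)\cdot e^{a(1-\eta)n}\cdot\frac{8n^2T}{S}=O(n^3T)\,e^{-a\eta n/2}\to0.\qquad∎$$

**Remark 1 (Scope of the lower bound).** The proof allows the method to know $A_0$ and $B$ exactly, so one unknown scalar causes the whole obstruction. It also uses only that each measured number is a polynomial in $s$ of degree less than $T$. It therefore covers recorded state trajectories, with $NT$ in place of $N$. It covers model-based design from $b$-bit entries of $A$ and $B$ as well, with $r=1$ and $N=n+m$. □

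## III. Experiments that attain the limits

All designs in this section use one fixed *uniform sensor* with $b\ge2$. It divides $[-2,2]$ into cells of length $h=2^{2-b}$, returns the midpoint of the cell, and saturates outside this range. Its error on $[-2,2]$ is at most $2^{1-b}$. The experiments do not depend on the target.

Each design produces an estimate $\hat C$ and returns $\hat u=\hat C^\dagger x_{\rm f}$. The estimate needs high absolute precision only on inputs whose response is small.

**Lemma 3.1 (Controls from an approximate model).** *Let $C$ have full row rank. Suppose that $\|(\hat C-C)u\|\le\alpha\|Cu\|+\alpha'\|u\|$ for all $u$, and that $\omega=\alpha+\alpha'\|C^\dagger\|\le1/3$. Then*

$$\|C\hat u-x_{\rm f}\|\le3\omega\|x_{\rm f}\|,\qquad\|\hat u\|\le\|u^*\|+\tfrac32\omega\|C^\dagger\|\|x_{\rm f}\|.$$

*In the Gaussian model, $\hat u$ is accurate w.h.p. if these hypotheses hold w.h.p. with $\omega=o(n^{-2})$.*

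*Proof.* Let $\Delta=\hat C-C$, so that $\|\Delta C^\dagger\|\le\omega$. The vector $C^\dagger(I+\Delta C^\dagger)^{-1}x_{\rm f}$ solves $\hat Cu=x_{\rm f}$, and $\hat u$ is the solution of least norm. This proves the second inequality, and gives $\|\hat u\|\le\frac32\|C^\dagger\|\|x_{\rm f}\|$.

Since $C\hat u-x_{\rm f}=-\Delta\hat u$, we get

$$\|C\hat u-x_{\rm f}\|\le\tfrac32\omega\|x_{\rm f}\|+\tfrac13\|C\hat u-x_{\rm f}\|,$$

which proves the first inequality.

In the Gaussian model, the component of $x_{\rm f}$ along the last left singular vector of $C$ is standard normal. Hence $\|u^*\|\ge\|C^\dagger\|\|x_{\rm f}\|/n$ w.h.p., and the last claim follows. ∎

### A. Experiments in batches

Suppose that entries in $[-2,2]$ are read with error at most $\varepsilon$, and that a bound $\tau\ge\|C\|$ is known. Put $\gamma=4\varepsilon\sqrt{nmT}$, $\tau_k=\gamma^{k-1}\tau$ and $\hat C_0=0$. Batch $k$ applies the $mT$ columns of

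$$U_k=\big(\hat C_{k-1}^{\mathsf T}\hat C_{k-1}+\tau_k^2I\big)^{-1/2}, \tag{14}$$

records the readings $\tilde X_k$, and sets $\hat C_k=\tilde X_kU_k^{-1}$. The returned input $\hat C_r^\dagger x_{\rm f}$ is thus formula (2) applied to the last batch.

**Theorem 3.2 (Accuracy after $r$ batches).** *For any system (1), if $\gamma\le1$, then*

$$\|(\hat C_r-C)u\|\le\gamma\|Cu\|+\gamma^r\tau\|u\|\quad\text{for all }u.$$

*Proof.* Let $|u|_k^2=\|Cu\|^2+\tau_k^2\|u\|^2$. We show by induction that $\|(\hat C_k-C)u\|\le\frac\gamma3|u|_k$, which implies the claim.

Whenever $\|CU_k\|\le2$, we have $\|\tilde X_k-CU_k\|\le\gamma/4$, and so

$$\|(\hat C_k-C)u\|\le\tfrac\gamma4\|U_k^{-1}u\|. \tag{15}$$

This settles $k=1$, where $U_1=I/\tau$.

Assume the bound at step $k$. Since $\gamma|u|_k\le|u|_{k+1}$, we have $\|(\hat C_k-C)u\|\le\frac13|u|_{k+1}$. Also $\|U_{k+1}^{-1}u\|^2=\|\hat C_ku\|^2+\tau_{k+1}^2\|u\|^2$. The triangle inequality gives

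$$\tfrac23|u|_{k+1}\le\|U_{k+1}^{-1}u\|\le\tfrac43|u|_{k+1}.$$

The left inequality shows that $\|CU_{k+1}\|\le3/2$. The right inequality and (15) complete the induction. ∎

To attain the term $\log_2N$ in (3), we repeat each experiment at slightly different amplitudes.

**Lemma 3.3 (Trading experiments for bits).** *Let $M\ge1$ be an integer. Applying at most $M(b+\log_2M)$ predetermined multiples of an input $u$ determines every entry of $Cu$ that lies in $[-2,2]$ to within $h/M$.*

*Proof.* Let $l_0=\lceil\log_2(M/h)\rceil$. Use the multiples $2^l/(1+jh/M)$ with $0\le j<M$ and $0\le l\le l_0$. The readings locate the entry relative to all the points

$$2^{-l}t\,(1+jh/M),\qquad t\in h\mathbb Z,\quad 1\le|t|<2.$$

For each $l$, these points cut $\pm[2^{-l},2^{1-l}]$ into pieces of length at most $2h/M$. The remaining interval $[-2^{-l_0},2^{-l_0}]$ is no longer than that. Return the midpoint of the piece containing the entry. ∎

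**Corollary 3.4 (Sharp threshold).** *In the Gaussian model, fix $\eta>0$ and let $b\ge2$, $N\ge mT$ and $\ell=\ln(2^bN)$. If $\ell/\ln n\to\infty$ and $r\ell\ge(1+\eta)n/(2m)$, then some $(r,N,b)$-method returns an accurate input w.h.p. Moreover, for returning an accurate input with probability at least $1/2$:*

*(i) if $r$ is fixed and $2\le b=o(n)$, the least $N$ is $\exp\big(n/(2mr)+o(n)\big)$;*

*(ii) if $r$ is fixed and $mT\le N\le e^{o(n)}$, the least $b$ is $(1+o(1))\,n/(2mr\ln2)$.*

*Proof.* Let $\ell_2=b+\log_2N$ and $M=\lfloor N/(mT\ell_2)\rfloor$. Read the response to each column of (14) by Lemma 3.3 if $M\ge1$, and directly otherwise. In both cases a batch has at most $N$ experiments, and $\varepsilon\le8mT\ell_2e^{-\ell}$. So $\gamma\le e^{-(1-o(1))\ell}$.

Choose $\tau=e^{a\eta n/2}$, which exceeds $\|C\|$ w.h.p. by (4). Theorems 2.1 and 3.2 let us apply Lemma 3.1 with

$$\omega\le\gamma+e^{-a\eta n/2+o(n)}=o(n^{-2}).$$

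This proves the first claim and the upper bounds in (i) and (ii). The lower bounds follow from Theorem 2.3, because an accurate input is $\zeta$-admissible for large $n$. ∎

### B. Sequential experiments

By Theorem 2.3, a method with $b=O(\log n)$ and polynomially many experiments needs $\Omega(n/\log n)$ batches. The design (14) spends $mT$ experiments on each of them. Time invariance allows a much smaller total: we run the orthogonalization of Section II-A on the plant itself.

**Theorem 3.5 (Required number of sequential experiments).** *In the Gaussian model, let each experiment depend on the earlier readings.*

*(i) If $b\ge6\log_2n$, then $n+O(1+n/b)$ experiments with the uniform sensor give an accurate input w.h.p.*

*(ii) Fix $\eta\in(0,1)$. Even with exact measurements, every method with at most $(1-\eta)n$ experiments has $\|C\hat u-x_{\rm f}\|^2\ge(\eta-o(1))\|x_{\rm f}\|^2$ w.h.p.*

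*Proof. (Sufficiency)* Let $\varepsilon=2^{1-b}\le2n^{-6}$, and let $\mathbf e_j$ denote coordinate vectors. We assume (F1), (4), the bound of Theorem 2.1, and $\sigma_{\min}(G)\ge n^{-2}$. The last event holds w.h.p., because $\Pr(\sigma_{\min}(G)\le t)\le nt$ [24].

*Step 1: $n$ experiments with well-conditioned responses.* In this proof $U_j$ collects the first $j$ inputs, $X_j=CU_j$ their final states, and $\tilde X_j$ the readings. Let $\tilde X_j=\tilde Q_j\tilde R_j$ be the Gram–Schmidt factorization, and let $\tilde p_j$ be the last column of $U_j\tilde R_j^{-1}$. Experiment $j$ applies

$$\frac{\mathbf e_j}{3\sqrt n}\quad(j\le m),\qquad \frac{z\,\tilde p_{j-m}}3\quad(m<j\le n).$$

This input is supported on the first $j$ coordinates. The factorizations are nested, so

$$V_j:=C\,[\tilde p_1\ \cdots\ \tilde p_j]=X_j\tilde R_j^{-1}.$$

We claim that $V_j$ has range $\operatorname{span}(q_1,\dots,q_j)$ and singular values in $[\frac12,\frac32]$.

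Let $G_j$ be the first $j$ columns of $G$. For $j\le m$ we have $X_j=G_j/3$. For $j>m$, the claim for $j-m$ gives $V_{j-m}=[q_1\cdots q_{j-m}]Z$, where $Z$ is square with singular values in $[\frac12,\frac32]$. Therefore

$$X_j=\tfrac13\big[B/\sqrt n\ \ \ AV_{j-m}\big]=\tfrac13\,G_j\operatorname{diag}(I_m,Z).$$

In both cases $X_j$ has the required range, and $\sigma_{\min}(X_j)\ge n^{-2}/6$. Its columns have norm at most $3/2$ by (F1), so $\|\tilde X_j-X_j\|\le n\varepsilon$. For large $n$ it follows that

$$\|\tilde R_j^{-1}\|\le7n^2,\qquad\|V_j-\tilde Q_j\|\le7n^3\varepsilon\le\tfrac12 .$$

This proves the claim by induction.

Drop the index when $j=n$, and let $P$ be the top $n\times n$ block of $U$. Then

$$X=KP,\qquad\|\tilde X^{-1}\|\le7n^2,\qquad\|\tilde XX^{-1}-I\|\le6n^3\varepsilon. \tag{16}$$

*Step 2: refining $m$ relations.* Suppose that an input $v$ is known to satisfy $\|Cv\|\le\rho$. Apply $v/\rho$, record $\tilde x$, and replace $v$ by $v-\rho\,U\tilde X^{-1}\tilde x$. The new response is

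$$(Cv-\rho\tilde x)+\rho\,(\tilde X-X)\tilde X^{-1}\tilde x.$$

Its norm is at most $15n^3\varepsilon\rho$, which is at most $2^{-b/3}\rho$ for large $n$.

For $l=1,\dots,m$, start this iteration from $v=\mathbf e_{n+l}$ and $\rho=e^n$. These inputs exist because $mT\ge n+m$. For any constant $c_1$, a total of $O(1+n/b)$ experiments gives vectors $f_l\in\mathbb R^n$ with

$$\|C\mathbf e_{n+l}-Kf_l\|\le e^{-c_1n}.$$

*Step 3: the estimate.* Define

$$A_c=[\mathbf e_{m+1}\cdots\mathbf e_n\ \ f_1\cdots f_m],\qquad B_c=[\mathbf e_1\cdots\mathbf e_m],$$

and let $C_c$ be their $T$-step controllability matrix. The estimate is $\hat C=\tilde XP^{-1}C_c$, which depends only on the data.

The columns of $AK$ are columns $m+1,\dots,n+m$ of $C$. Hence $\|AK-KA_c\|\le\sqrt m\,e^{-c_1n}$, and $KB_c=B$. By Theorem 2.1, the matrix $\bar A=KA_cK^{-1}$ satisfies $\|\bar A-A\|\le e^{-(c_1-1)n}$.

The pair $(\bar A,B)$ has controllability matrix $\bar C=KC_c$. Since $T=O(n)$, a large enough $c_1$ gives

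$$\|\bar C-C\|\le T^24^T\|\bar A-A\|\|B\|\le e^{-2n}.$$

By (16), $\hat C=\tilde XX^{-1}\bar C$, and so

$$\|(\hat C-C)u\|\le12n^{-3}\|Cu\|+2e^{-2n}\|u\|.$$

Lemma 3.1 proves (i).

*(Necessity)* The law of $(A,B)$ is invariant under orthogonal changes of coordinates. We may thus write $C=\Omega C_0$, where $\Omega$ is a uniformly distributed orthogonal matrix independent of $C_0$. Condition on $C_0$, $x_{\rm f}$ and the seed. Count $\hat u$ as one more experiment, so that there are at most $k=\lfloor(1-\eta)n\rfloor+1$.

Orthonormalize the images of the successive inputs under $C_0$, adding an arbitrary new direction when necessary. This gives vectors $v_1,\dots,v_k$, where $v_j$ is determined by $\Omega v_1,\dots,\Omega v_{j-1}$. Given those vectors, $\Omega v_j$ is uniform on the unit sphere of their orthogonal complement.

So $C\hat u$ lies in a uniformly distributed $k$-dimensional subspace. The squared distance from $x_{\rm f}$ to that subspace is $(1-k/n+o(1))\|x_{\rm f}\|^2$ w.h.p. ∎

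Sensor errors do not accumulate in Step 1, because each new input is computed from measured responses. These form a polynomially conditioned matrix, although the inputs that produce them are exponentially ill-conditioned.

**Example 1 (The benchmark of [1]).** Let $m=2$, $T=n$ and $x_0=0$. With exact data, $2n$ preplanned experiments suffice by [1]. With $6\log_2n\le b=o(n)$, the optimal counts are as follows.

| Design | Experiments, necessary and sufficient |
|---|---|
| Planned in advance | $e^{n/4+o(n)}$ |
| $r$ batches, $r$ fixed | $e^{n/(4r)+o(n)}$ |
| Sequential | $(1+o(1))\,n$ |

To retain the count of $2n$ preplanned experiments, the least word length is $(1+o(1))\,n/(4\ln2)$, or about $0.36\,n$ bits. □

## IV. Conclusion and future work

For Gaussian systems starting at rest, we found the leading-order trade-off between word length, number of experiments and number of batches in learning minimum-energy controls. Preplanned experiments need linearly many bits or exponentially many trials, and formula (2) already attains the best word length. Sequential experiments attain, to leading order, the necessary count $n$ of [1] with logarithmically many bits.

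The results are asymptotic. The upper bounds require exact application of exponentially large inputs; the optimal input is itself exponentially large. Open problems include actuators of finite precision, nonzero initial states, and other spectral distributions. It also remains open whether $n+o(n)$ experiments can be combined with the smallest possible number of batches.
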